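# Policy Teaching in a Sublinear Number of Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In policy teaching, an interested party offers limited incentives to an agent with unknown rewards, observes the agent's policy, and repeats until the agent follows a target policy. Zhang, Parkes and Chen showed that $O(n\log(1/\epsilon))$ rounds suffice, where $n$ is the number of states and $\epsilon$ is the relative slack with which the target can be induced. We show that the linear dependence on $n$ is unnecessary. For every fixed discount factor and number of actions there is a constant $c>0$ such that $n^{1-c}$ rounds suffice for large $n$, with high probability, whenever $\log(1/\epsilon)$ is at most a small multiple of $\log^2 n/\log\log n$. In particular, one exponent serves every inverse-polynomial slack. The algorithm handles arbitrary transitions, offers only admissible incentives, and solves polynomially many linear programs. We also show that $\widetilde\Omega(n^{1/4})$ rounds are necessary in this regime, even with two actions.

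**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]

**General Terms:** Algorithms, Economics, Theory

## 1. INTRODUCTION

A platform that pays bonuses to its sellers, or a network that shares revenue with its publishers, seldom knows what the other side values. It has to post an offer, watch the response, and revise. Every trial takes time and must respect the same budget as the final offer, so the number of trials is a natural measure of cost.

Zhang, Parkes and Chen [17] studied this question for an agent that plans in a Markov Decision Process (MDP) with $n$ states. Their main theorems induce a target policy in $O(n\log(1/\epsilon))$ rounds by repeatedly guessing the centroid of the rewards that remain plausible. They point out that the factor $n$ arises because their analysis credits each observed policy with a single cut, although a policy reveals a decision in every state. In their simulations the number of rounds hardly grew with $n$.

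In this paper we show that the additional information can be exploited in the worst case. For any fixed discount factor and number of actions, we induce the target in $n^{1-c}$ rounds, with $c>0$ independent of $\epsilon$. The guarantee covers every slack down to $n^{-c'\log n/\log\log n}$ for a constant $c'>0$. We complement it with a lower bound of order $n^{1/4}$, up to logarithms, at inverse-polynomial slack. Thus no bound polylogarithmic in both $n$ and $1/\epsilon$ is possible.

There are two obstacles. The budget may prevent us from testing many decisions at once, and a large deviation in one part of the MDP can hide small preferences in another. We address the first by testing random groups of hypotheses together. We address the second by changing offers slowly and trying each one at a sequence of decreasing strengths.

### 1.1 Related work

Policy teaching originates with Zhang and Parkes [16], and builds on the linear description of consistent rewards due to Ng and Russell [10]. The centroid approach is developed in [15, 17]. To our knowledge, the bound of [17] was the best available for small inverse-polynomial slack.

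Amin, Jiang and Singh [1] identify rewards in $O(\log(1/\epsilon))$ experiments when the experimenter may redesign the transitions. For a fixed environment they use $O(n^2\log(n/\epsilon))$ experiments with unrestricted rewards. Their $\Omega(n\log(1/\epsilon))$ lower bound concerns tasks chosen by an adversary. Roth, Ullman and Wu [12] induce a follower's response by gradient and ellipsoid methods. Work on online inverse optimization [5, 3, 6, 13] now gives regret bounds independent of the horizon, but dividing such a bound by the slack gives a number of rounds proportional to $1/\epsilon$. Bei, Chen and Zhang [2] study linear programs in which a query reveals one violated constraint.

We borrow several ideas. Recovering values from observed choices is the envelope theorem [8]. Averaging steps of bounded width follows Plotkin, Shmoys and Tardos [11], and our use of random samples is in the spirit of Clarkson [4]. The count of first appearances in Lemma 4 resembles the coverability argument of Xie et al. [14]. Lemma 3 uses a stopping argument in the style of Hoffmann-Jørgensen [7]. The lower bound combines pointer chasing with the round-by-round disclosure used by Nemirovski [9].

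### 1.2 Outline

Section 2 gives the model. Section 3 shows what can be measured with admissible incentives, and Section 4 develops an averaging procedure. Section 5 presents the teaching algorithm and the main theorem, Theorem 2. Section 6 gives the lower bound.

## 2. POLICY TEACHING

We use the model of [17]. The MDP has states $S$, actions $A$ with $|A|\ge2$, transitions $P$, discount factor $\gamma\in(0,1)$, and reward $R:S\to[-R_{max},R_{max}]$. For a reward $F\in\mathbb R^S$, write $V^\pi_F,Q^\pi_F$ for the value functions of a policy $\pi$, and $V^*_F,Q^*_F$ for the optimal ones.

Let $IRL^\pi$ be the set of rewards for which $\pi$ is optimal. Let $IRL^\pi_\epsilon$ be the set of those with $V^\pi_F(s)-Q^\pi_F(s,a)\ge\epsilon$ whenever $a\ne\pi(s)$. Both are given by at most $|S||A|$ linear inequalities [10]. The target policy is $\pi_T$.

*Definition 1.* Given limits $\Delta_{max},D_{max}\ge0$, an incentive $\Delta\in\mathbb R^S$ is *admissible* if $0\le\Delta\le\Delta_{max}$ and $V^{\pi_T}_\Delta(start)\le D_{max}$.

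*Definition 2. Policy teaching with unknown rewards.* The interested party knows everything except $R$. In each *round* it offers an admissible $\Delta$ and observes a deterministic policy that is optimal for $R+\Delta$ in every state. Ties may be broken in any way that depends on the past. The instance is *solvable* if $R+\Delta^*\in IRL^{\pi_T}_\epsilon$ for some admissible $\Delta^*$. On a solvable instance the goal is to observe $\pi_T$. Otherwise the interested party may return FAILURE.

**THEOREM 1.** (Zhang, Parkes and Chen [17, Theorems 5 and 6]) *Let $\delta$ be slightly smaller than $\epsilon(1-\gamma)/\gamma$, and suppose $|R|\le R_{max}-\delta$. Then the problem can be solved in $O(|S|\log(R_{max}/\delta))$ rounds. A randomized polynomial time algorithm achieves this with high probability.*

### 2.1 Notation and parameters

Let $n=|S|$, let $I=S\times A$ be the set of *pairs*, and let $m=|I|$. For $i=(s,a)$ and $v\in\mathbb R^S$, put $v_i=v(s)$ and $P_iv=\sum_{s'}P(s,a,s')v(s')$. Vector inequalities are coordinatewise, norms are maximum norms, and logarithms are to base 2. The letter $C$ denotes constants that depend only on $\gamma$ and $|A|$.

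The *precision* of an instance is
$$L=\log\bigl(2+\max(R_{max},\Delta_{max})/\epsilon\bigr).$$
By rescaling and then decreasing $\epsilon$, we may assume $R_{max},\Delta_{max}\le1$ and $\epsilon=2^{-L}$. Set
$$p=4+\Bigl\lceil \frac{6\log|A|}{\log(1/\gamma)}\Bigr\rceil,\qquad k=\bigl\lfloor n^{1/(8(p+6)^3)}\bigr\rfloor,\qquad g=k^{4p+20},\qquad \kappa=2gk,$$
$$\theta_0=\epsilon^2/n^3,\qquad r=\lceil\log^3n\rceil,\qquad \rho=\frac1{16r},\qquad J=1+\lceil\log_k(1/\theta_0)\rceil .$$
Here $g$ will be the size of a group of hypotheses, and $J$ the number of strengths at which a group is tested.

Through Section 5, assume that $n$ is large and $L\le c'\log^2n/\log\log n$, where $c'>0$ is small enough in terms of $\gamma$ and $|A|$. Since $J\log(2/\rho)=O((1+L/\log n)\log\log n)$, we then have
$$(2/\rho)^{2J+2}\le\sqrt k,\qquad \kappa^{(p+2)(p+4)}\le\sqrt n,\qquad e^{-g/3}\le 2^{-r}\le\theta_0/n^{10}. \tag{1}$$
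For $K\ge2$, let $h(K)$ be the least integer $h$ with $\gamma^{h/2}\le K^{-3}$. The choice of $p$ gives
$$|A|^{h(K)}\le|A|\,K^{p-4}. \tag{2}$$

## 3. MEASURING WITH ADMISSIBLE INCENTIVES

As in [17], we maintain the *IRL space*: the polytope of rewards $R'\in[-1,1]^S$ consistent with all observations. A *candidate* is a pair $(R',\Delta')$ with $R'$ in the IRL space, $\Delta'$ admissible, and $R'+\Delta'\in IRL^{\pi_T}$. The candidates form a polytope that shrinks over time. In the analysis we assume the instance is solvable, so $(R,\Delta^*)$ is always a candidate.

Our measure of progress is the agent's *regret* for following the target,
$$W(\Delta)=V^*_{R+\Delta}-V^{\pi_T}_{R+\Delta}.$$
Each coordinate of $W$ is nonnegative and convex in $\Delta$.

### 3.1 Blends of candidates

Fix a *base* incentive $\Delta^0$ that has already been offered. Write $W^0=W(\Delta^0)$, and for $i=(s,a)$ let
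$$G_i(R')=V^*_{R'+\Delta^0}(s)-Q^*_{R'+\Delta^0}(s,a)\ge0 .$$
We represent a candidate by the triple
$$z=\bigl(1,\ \Delta'-\Delta^0,\ V^*_{R'+\Delta'}-V^*_{R'+\Delta^0}\bigr).$$
It records a change of incentive and the predicted change of value. Optimal policies are known for both terms in the last entry, so $z$ is an affine function of $(R',\Delta')$. The base is represented by $o=(1,0,0)$.

*Definition 3.* A *blend* $u=(\alpha,x,v)$ is a nonzero, nonnegative combination of $o$ and of triples that were candidates at some time after $\Delta^0$ was offered. Its *weight* is $\alpha$, and its incentive is $\Delta(u)=\Delta^0+x/\alpha$. Its *excess* and *promised gain* are
$$e_i(u)=x_i+\gamma P_iv-v_i-\alpha G_i(R),\qquad \omega(u)=V^{\pi_T}_x-v .$$
Let $U(u)$ be the optimal value function of the MDP that pays $e_i(u)$ for each use of pair $i$.

The incentive $\Delta(u)$ is admissible, since it is a convex combination of admissible incentives. The maps $e$ and $\omega$ are linear, and $U$ is convex and positively homogeneous. We have $-C\le e(o)\le0$ and $\omega(o)=0$. The unknown term $G_i(R)$ is the same for all candidates, so we can find a candidate maximizing $e_i$ by linear programming.

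Errors are measured against a vector $\theta$, used only in the analysis. It is the optimal value function for reward $W^0+\theta_0$ and discount factor $\sqrt\gamma$. Thus
$$W^0+\theta_0\le\theta\le C(\|W^0\|+\theta_0),\qquad \sqrt\gamma\,P_i\theta\le\theta_i .$$
Consequently, for any policy started at $s$, possibly randomized, and any $h\ge0$,
$$\mathbb E\sum_{t\ge h}\gamma^t\theta(s_t)\le C\gamma^{h/2}\theta(s). \tag{3}$$
In particular, $e(u)\le B\theta$ with $B\ge0$ implies $U(u)\le CB\theta$.

**LEMMA 1.** *A candidate $z$ with reward $R'$ satisfies $e(z)\le G(R')-G(R)$, $\|e(z)\|\le C$ and $\omega(z)\ge0$. If $R'=R$, then $\omega(z)=W^0$. For a blend $u$ of weight $\alpha$, the rewards $e(u)$ and $R+\Delta(u)$ have the same optimal policies, and*
$$U(u)=\alpha\bigl(W(\Delta(u))-W^0\bigr)+\omega(u), \tag{4}$$
$$U(u)\ge-\alpha\theta,\qquad e(u)\le U(u)+\alpha\theta. \tag{5}$$

*Proof.* Substituting the triple gives
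$$e_i(z)=Q^*_{R'+\Delta'}(s,a)-V^*_{R'+\Delta'}(s)+G_i(R')-G_i(R)$$
and $\omega(z)=V^*_{R'+\Delta^0}-V^{\pi_T}_{R'+\Delta^0}$. This proves the claims about candidates.

Put $\Phi=V^*_{R+\Delta^0}+v/\alpha$. Then $e_i(u)/\alpha=(R+\Delta(u))_i+\gamma P_i\Phi-\Phi_i$. By telescoping, every policy $\pi$ has value $\alpha(V^\pi_{R+\Delta(u)}-\Phi)$ under $e(u)$. This gives the claim about policies and (4). The first part of (5) follows from (4). The second follows from the first and the Bellman inequality $e_i\le U_i-\gamma P_iU$. ∎

### 3.2 Probes

To *probe* a blend $X$ with integer parameter $K\in[k,n]$, we offer $\Delta^0+\lambda(\Delta(X)-\Delta^0)$ for every $\lambda$ in a grid. To form the grid, divide each of the intervals $[2^{-l-1},2^{-l}]$ and $[1-2^{-l},1-2^{-l-1}]$, for $1\le l\le r$, into $K^3$ equal parts, and add the points 0 and 1. A probe takes at most $K^4$ rounds. It *shows* the policy observed at $\lambda=1$, and the pairs that this policy uses.

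**LEMMA 2.** *Let $\tau=B\theta$ with $B\ge1$. Let $X$ have weight in $[1/K,2]$ and satisfy $e(X)\le2\tau$. If a probe of $X$ shows pair $i$, then $e_i(X)\ge-C\tau_i$, and every candidate $z$ remaining after the probe satisfies $e_i(z)\le K^{-3/2}\tau_i$.*

*Proof.* By (3) and (5), $-2\tau\le U(X)\le C\tau$. A shown pair is optimal, so $e_i(X)=U_i(X)-\gamma P_iU(X)\ge-C\tau_i$.

Let $y=\Delta(X)-\Delta^0$, fix a state $s$, and put $\psi(\lambda)=W(\Delta^0+\lambda y)(s)$. By (4) and convexity, $0\le\psi\le w$ on $[0,1]$, where $w=CK\tau(s)$. Let $\tilde\psi$ be the corresponding function for a reward $R'$ remaining after the probe.

If $\pi$ is observed at $\lambda$, then $\beta=V^\pi_y(s)-V^{\pi_T}_y(s)$ is a subgradient of both functions there. It satisfies $|\beta|\le C$ and $|\beta|\le w/\min(\lambda,1-\lambda)$. Between consecutive grid points $\lambda<\lambda'$ with subgradients $\beta\le\beta'$, the increments of $\psi$ and $\tilde\psi$ differ by at most $(\beta'-\beta)(\lambda'-\lambda)$.

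These differences sum to at most $2w/K^3$ on each of the $2r$ dyadic intervals, and to at most $C2^{-r}$ on the two end intervals. Hence the vectors $\hat v(R')=V^*_{R'+\Delta(X)}-V^*_{R'+\Delta^0}$ satisfy
$$|\hat v(R')-\hat v(R)|\le CrK^{-2}\tau .$$
Since pair $i$ is optimal for $R'+\Delta(X)$, we have $G_i(R')=y_i+\gamma P_i\hat v(R')-\hat v_i(R')$, and likewise for $R$. Therefore $G_i(R')-G_i(R)\le CrK^{-2}\tau_i\le K^{-3/2}\tau_i$. Lemma 1 completes the proof. ∎

## 4. AN AVERAGING APPROACH

By Lemma 2, once a pair has been shown, later candidates have little excess on it. If we move in small steps, each pair therefore does little harm before it is detected and little harm afterwards. We now apply this idea to many blends at once.

### 4.1 Random groups

An *array* $\mathbf z=(z_j)_{j\in I}$ is a list of $m$ blends. Let $q=g/m\le1/2$, and let $\xi\in\{0,1\}^I$ have independent entries of mean $q$. For $b\in[0,1]$ define
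$$\mathbf z[\xi,b]=\sum_j\bigl(q+b(\xi_j-q)\bigr)z_j,\qquad \bar{\mathbf z}=q\sum_jz_j .$$
This interpolates between the sum of a random group and its mean. The coefficients are nonnegative. Their sum is at most $2g$ when $\sum_j\xi_j\le2g$, an event that fails with probability at most $e^{-g/3}\le2^{-r}$.

**LEMMA 3.** *Let $D=\sum_j(\xi_j-q)x_j$ for real numbers $x_j$. Suppose $B>0$, $\mathbb ED^+\le B$, and $x_j\le B$ for all $j$. Then $\Pr[D\ge4Br]\le2^{-r}$.*

*Proof.* By Jensen's inequality, $q|x_j|\le\mathbb E|(\xi_j-q)x_j|\le\mathbb E|D|\le2B$. So every summand is at most $2B$. Also by Jensen, the positive part of any sub-sum has mean at most $B$. By Doob's maximal inequality, the partial sums starting from any index reach $2B$ with probability at most $1/2$.

Restart the sum each time it reaches $2B$. Each completed stretch contributes less than $4B$, so $D\ge4Br$ requires at least $r$ completed stretches. By independence this has probability at most $2^{-r}$. ∎

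### 4.2 The averaging procedure

*Definition 4.* An *anchor* is a blend $u$ of weight at most 1 with $e(u)\le\theta$. Its *room* is $\sigma(u)=2\theta-e(u)\ge\theta$.

**Algorithm 1** Averaging

**Require:** anchor $u$, integer $K$, $b\in[0,1]$, a mode, and a rule supplying arrays

1. Set $T=K^p$ and $\mathbf Z^0=0$. Set $N=1$ in *sparse* mode and $N=\lceil1/q\rceil$ in *dense* mode.
2. For each step $t=1,\dots,T$:
   - Obtain an array $\mathbf z^t$ and set $\mathbf Z^t=\mathbf Z^{t-1}+\mathbf z^t/T$.
   - For each level $\ell=1,\dots,J$, repeat $N$ times: draw a fresh $\xi$ and probe, with parameter $K$, the blend
$$X^t_\ell(\xi)=u+2^{-\ell}\,\mathbf Z^t[\xi,\rho^\ell b].$$
3. Return $\mathbf Z=\mathbf Z^T$ and $u^+=u+2^{-J}\bar{\mathbf Z}$.

Apart from the cost of supplying arrays, this takes at most $JNK^{p+4}$ rounds. Writing $\sigma=\sigma(u)$, we will arrange the following conditions.

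- **(A1)** $k\le K\le n$, and $u$ has weight at least $1/K$.
- **(A2)** Each entry of $\mathbf z^t$ has weight at most $1/(2g)$, and is a nonnegative combination of candidates that remained after step $t-1$.
- **(A3)** For each $t$ and each $b'\in[0,b]$, we have $e(\mathbf z^t[\xi,b'])\le K\sigma$ except with probability $m2^{-r}$ over $\xi$.
- **(A4)** In sparse mode, $b\,e(z^t_j)\le\sigma$ for all $j$ and $t$.

**LEMMA 4.** *Outside an event of probability at most $Jme^{-r}$, conditions (A1)–(A4) imply the following.*

*(i) $U(u^+)\le U(u)+C\theta/K$ and $e(u^+)\le C\theta$.*

*(ii) For each $b'\in[0,\rho^{J+1}b]$, we have $e(\mathbf Z[\xi,b'])\le C2^J\sigma$ except with probability $m2^{-r}$ over a fresh $\xi$.*

*(iii) In dense mode, $e\bigl(u^++\tfrac12(\rho/2)^Jb\,Z_j\bigr)\le C\theta$ for every $j$.*

*Proof.* Let $\mathcal F$ consist of the sure event and, in dense mode, the events $\{\xi_j=1\}$. Each $\mathcal E\in\mathcal F$ has probability at least $1/N$, and the expected weight of $X^t_\ell(\xi)$ given $\mathcal E$ is at most 2.

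For a large constant $C_1$, put $\tau_0=C_1\theta/\theta_0$ and $\tau_\ell=\tau_{\ell-1}/K+C_1\theta$. These vectors are multiples of $\theta$ and are at least $2\theta$. By the choice of $J$, both $\tau_{J-1}$ and $\tau_J$ are at most $C\theta$. We prove by induction on $\ell=0,\dots,J$ that
$$\mathbb E\bigl[e(X^t_\ell(\xi))^+\mid\mathcal E\bigr]\le\tau_\ell\qquad\text{for all }t\le T,\ \mathcal E\in\mathcal F. \tag{6}$$
Here the run is held fixed and $\xi$ is an independent draw. The case $\ell=0$ holds because the excess of a blend is at most $C$ times its weight.

*Step 1: from expectation to high probability.* We show that (6) at level $\ell$ implies, for each $t$ and each $b'\in[0,\rho^{\ell+1}b]$,
$$e\bigl(u+2^{-\ell-1}\mathbf Z^t[\xi,b']\bigr)\le2\tau_\ell-\sigma/4 \tag{7}$$
except with probability $m2^{-r}$.

Fix a pair $i$, and write $\tau$ for the $i$-th coordinate of $\tau_\ell$. Put
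$$M=e_i(u),\qquad \mu=2^{-\ell}e_i(\bar{\mathbf Z}^t),\qquad x_j=(\rho/2)^\ell b\,e_i(Z^t_j).$$
Then $e_i(X^t_\ell)=M+\mu+D$, where $D=\sum_j(\xi_j-q)x_j$. Let
$$y=(\tau-M)+(\tau-M-\mu).$$
The first term is at least $\sigma_i$. The second is nonnegative by (6) and Jensen's inequality. From (6) we also get $\mathbb ED^+\le\tau+\max(0,-M-\mu)\le\tau+y$.

In sparse mode, (A4) gives $x_j\le\sigma_i\le y$. In dense mode, conditioning on $\xi_j=1$ in (6) gives $M+\mu+(1-q)x_j\le\tau$, so $x_j\le2y$. By Lemma 3, $D\le8r(\tau+y)$ except with probability $2^{-r}$. In that case the $i$-th coordinate on the left of (7) is, for some $\rho'\in[0,\rho]$,
$$M+\frac\mu2+\frac{\rho'D}2\ \le\ \tau-\frac y2+\frac{\tau+y}4\ \le\ 2\tau-\frac{\sigma_i}4 .$$
A union bound over $i$ proves (7).

*Step 2: a pair that is often optimal is soon shown.* For $\ell\ge1$, call $\xi$ *good* for $(t,\ell)$ if
$$\sum_j\xi_j\le2g,\qquad e(\mathbf z^t[\xi,\rho^\ell b])\le K\sigma,\qquad e(X^t_\ell(\xi))\le2\tau_{\ell-1}-\sigma/4 .$$
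A pair is *settled* at level $\ell$ once a level-$\ell$ probe with a good draw has shown it.

Fix any randomness used by the agent. For each level-$\ell$ probe, consider the probability, given the past, that its draw is good and it shows $i$. Let $\Sigma$ be the running sum of these probabilities. The process $e^{\Sigma}\,\mathbf 1[i\text{ is unsettled}]$ is a supermartingale, because $e^x(1-x)\le1$. So, except with probability $Jme^{-r}$, we have $\Sigma<r$ for every pair and level for as long as the pair is unsettled. This is the exceptional event in the lemma. Its probability bound does not use (A1)–(A4).

Fix $\ell$. Choose one of the $N$ probes of step $t$ and level $\ell$ uniformly, and let $\pi^t(\xi)$ be the policy that this probe would have shown had it drawn $\xi$. For every pair $i$ and every $\mathcal E\in\mathcal F$,
$$\sum_{t:\ i\text{ unsettled before step }t}\Pr\bigl[\xi\text{ is good for }(t,\ell)\text{ and }\pi^t(\xi)\text{ uses }i\ \big|\ \mathcal E\bigr]\le r+1. \tag{8}$$
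Indeed, since $\Pr[\mathcal E]\ge1/N$, each term is at most the increase of $\Sigma$ during step $t$. The steps that end with $i$ unsettled thus contribute at most $r$. The step that settles $i$ contributes at most 1.

*Step 3: the value grows slowly.* Assume (6) at level $\ell-1$. Write $\tau=\tau_{\ell-1}$, $X^t=X^t_\ell(\xi)$ and $\pi=\pi^t(\xi)$. Let $d^\pi_s(i)$ be the expected discounted number of uses of $i$ by $\pi$ from $s$. By Lemma 1, $\pi$ is optimal for $e(X^t)$, so
$$U(X^t)(s)-U(X^{t-1})(s)\le\frac1T\sum_id^\pi_s(i)\,e_i(\mathbf z^t[\xi,\rho^\ell b])^+ . \tag{9}$$
We sum the right side over all $t$, take the expectation given $\mathcal E$, and split the result into four parts.

- *Draws that are not good.* By (A3) and (7), these have conditional probability at most $3m^22^{-r}$ at each step. The excess in (9) is always at most $Cm$. Their contribution is at most $Cm^32^{-r}\le K^{-2}\tau(s)$.

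For a good draw, Lemma 2 applies to $X^t$. Every pair used by $\pi$ then satisfies $-C\tau_i\le2\tau_i-\sigma_i/4$, so $\sigma_i\le C\tau_i$. Its excess in (9) is therefore at most $CK\tau_i$. Let $h=h(K)$.

- *Pairs settled before step $t$.* By Lemma 2 and (A2), their excess in (9) is at most $K^{-3/2}\tau_i$. By (3) they contribute at most $CK^{-3/2}\tau(s)$.
- *Unsettled pairs used after the first $h$ moves from $s$.* By (3) they contribute at most $CK\gamma^{h/2}\tau(s)\le CK^{-2}\tau(s)$.
- *Unsettled pairs used in the first $h$ moves.* The uniformly random policy imitates $\pi$ for $h$ moves with probability $|A|^{-h}$. So this part of $d^\pi_s(i)$ is at most $|A|^hd^{\rm unif}_s(i)$, and it is zero unless $\pi$ uses $i$. By (8), (3) and (2), the contribution is at most
$$\frac{CK(r+1)|A|^h}{T}\sum_id^{\rm unif}_s(i)\tau_i\le CrK^{-3}\tau(s).$$

The four parts total at most $\tau(s)/K$ for large $n$. Since $X^0=u$ and the right side of (9) is nonnegative, for every $t$ we obtain
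$$\mathbb E\bigl[(U(X^t)-U(u))^+\mid\mathcal E\bigr]\le\tau_{\ell-1}/K. \tag{10}$$
Now $U(u)\le C\theta$, so (5) gives (6) at level $\ell$, provided $C_1$ is large enough in terms of $\gamma$. This completes the induction.

Part (i) follows from (10) and (6) at level $J$ by Jensen's inequality. Part (ii) follows from (7) at level $J$, since $2\tau_J-e(u)\le C\sigma$. For (iii), conditioning on $\xi_j=1$ gives $e(u^++(1-q)(\rho/2)^JbZ_j)\le\tau_J$. The blend in (iii) is a convex combination of this blend and $u^+$. ∎

## 5. INDUCING THE TARGET POLICY

In this section we assume that no run of Algorithm 1 meets its exceptional event. We bound the probability of this in Theorem 2.

### 5.1 Finding room to move

*Definition 5.* A *$\kappa'$-anchor* is an anchor $u$ of weight 1 such that $e(z)\le\kappa'\sigma(u)$ for every current candidate $z$.

This property persists as candidates are eliminated. To establish it we must examine, for each of the $m$ pairs, the candidate with the greatest excess on that pair. The saving in rounds comes from examining about $g$ of these candidates at a time. A sparse run makes random groups nearly safe to offer, and a much shorter dense run then covers every pair.

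**LEMMA 5.** *For any base, a $\kappa$-anchor can be found in $O(nk^{-2p-12}\log^4n)$ rounds.*

*Proof.* The blend $o$ is a $\kappa'$-anchor for every $\kappa'\ge C/\theta_0$. We show how to turn a $\kappa'$-anchor $u$ with $\kappa'\ge\kappa$ into a $(\kappa'/2)$-anchor. Then $O(\log^2n)$ repetitions suffice.

An *inner run* is Algorithm 1 in sparse mode, with anchor $u$, $K=2g$ and $b=1$. At each step, entry $j$ of the array is $z/\kappa'$, where $z$ is a current candidate maximizing $e_j$. Each entry has excess at most $\sigma(u)$ and weight at most $1/(2g)$, so (A1)–(A4) hold. By Lemma 4(ii) and (1), the output array $\mathbf Y$ satisfies, for each $b'\in[0,\rho^{J+1}]$,
$$e(k\mathbf Y[\xi,b'])\le Ck2^J\sigma(u)\le k^2\sigma(u) \tag{11}$$
except with probability $m2^{-r}$.

The *outer run* is Algorithm 1 in dense mode, with anchor $u$, $K=k^2$ and $b=\rho^{J+1}$. At each step it performs a new inner run and uses the array $k\mathbf Y$. The entries have weight $k/\kappa'\le1/(2g)$, so (A2) holds, and (11) gives (A3).

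Let $\mathbf Z$ and $u^+$ be the outputs of the outer run. Put $\beta=\frac12(\rho/2)^J\rho^{J+1}$, which is at least $k^{-1/2}$ by (1). Lemma 4 gives a constant $C_2\ge2$ such that
$$e(u^+)\le C_2\theta,\qquad e(u^++\beta Z_j)\le C_2\theta\quad\text{for all }j.$$
Let $u'$ be $u^+/C_2$ plus the multiple of $o$ that brings its weight to 1. Then $e(u')\le e(u^+)/C_2\le\theta$, so $u'$ is an anchor.

The entry $Z_j$ is $k/\kappa'$ times an average of candidates, each of which maximized $e_j$ when it was chosen. Hence every candidate $z$ that still remains satisfies
$$\frac{\beta k}{\kappa'}\,e_j(z)\le\beta e_j(Z_j)\le C_2\theta_j-e_j(u^+)\le C_2\,\sigma_j(u').$$
Since $\beta k\ge\sqrt k\ge2C_2$, the blend $u'$ is a $(\kappa'/2)$-anchor.

The outer run has $k^{2p}$ steps. Including its inner runs, it uses at most
$$k^{2p}J\bigl(\lceil m/g\rceil k^8+(2g)^{p+4}\bigr)\le J\bigl(2mk^{-2p-12}+\sqrt n\bigr)$$
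rounds. As $J=O(\log^2 n)$, the bound follows. ∎

### 5.2 Lowering the regret

A $\kappa$-anchor lets us bound the regret in each state, and nearly eliminate it on average. Let $\overline W(s)$ be the maximum of $\omega(z)(s)$ over current candidates, which is the value of a linear program.

**LEMMA 6.** *Let $u$ be a $\kappa$-anchor.*

*(i) We have $W^0\le\overline W\le C\kappa\theta$. Every candidate $z$ satisfies $W(\Delta(u+z/\kappa))\le C\theta$.*

*(ii) Suppose $\|W^0\|\le2\Theta$ and $\Theta\ge\theta_0$. Given a distribution $\nu$ on $S$, we can find in $J\sqrt n$ rounds an admissible $\Delta^1$ with*
$$W(\Delta^1)\le W^0+\kappa^{-p}\Theta,\qquad \langle\nu,W(\Delta^1)\rangle\le\kappa^{-p}\Theta .$$

*Proof.* (i) The true candidate gives $W^0\le\overline W$. For any candidate $z$, the blend $X=u+z/\kappa$ has weight $\alpha\in[1,2]$ and excess at most $2\theta$. By (3) and (4),
$$\alpha W(\Delta(X))+\omega(X)=U(X)+\alpha W^0\le C\theta .$$
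Both terms on the left are nonnegative, and $\omega(X)\ge\omega(z)/\kappa$. The remaining claims follow.

(ii) Let $\delta=\kappa^{-p-1}$. Run Algorithm 1 in sparse mode with anchor $\delta u$, $K=\kappa^{p+2}$ and $b=0$. At step $t$, every entry of the array is $z^t/(2g)$, where $z^t$ is a current candidate maximizing $\langle\nu,\omega(z)\rangle$. Thus $\mathbf z^t[\xi,0]=z^t/2$. Since $\sigma(\delta u)\ge\delta\sigma(u)$, we have $e(z^t)\le K\sigma(\delta u)$, and (A1)–(A4) hold. The number of rounds is at most $JK^{p+4}\le J\sqrt n$.

Let $\Delta^1=\Delta(u^+)$. The weight of $u^+$ is $\alpha=\delta+2^{-J-1}$. Lemma 4(i) gives $U(u^+)\le\delta U(u)+C\theta/K\le C\delta\Theta$. So by (4),
$$\alpha W(\Delta^1)\le\alpha W^0-\omega(u^+)+C\delta\Theta .$$
We have $\omega(u^+)\ge0$. The true candidate was available at every step, so also $\langle\nu,\omega(u^+)\rangle\ge(\alpha-\delta)\langle\nu,W^0\rangle$. Hence both $W(\Delta^1)-W^0$ and $\langle\nu,W(\Delta^1)\rangle$ are at most $C2^J\delta\Theta$, which is at most $\kappa^{-p}\Theta$ by (1). ∎

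We apply part (ii) to the following distributions. For nonempty $S'\subseteq S$ and $h=h(\kappa)$, start at a uniform state of $S'$ and take $t$ uniformly random actions, where $t$ is uniform in $\{0,\dots,h-1\}$. Let $\nu_{S'}$ be the law of the state reached.

Split the discounted sum defining $\theta$ at time $h$, and compare its first part with the uniformly random policy. Since $h|A|^h\le\kappa^{p-3}$ by (2), at any base we have
$$\frac1{|S'|}\sum_{s\in S'}\theta(s)\le C\theta_0+\kappa^{p-3}\langle\nu_{S'},W^0\rangle+C\kappa^{-3}\|W^0\|. \tag{12}$$

### 5.3 The elicitation method

The algorithm repeatedly halves the largest regret, and then takes one step that makes the target strictly optimal.

For that step, let $a_i(\Delta)=Q^{\pi_T}_{R+\Delta}(s,a)-V^{\pi_T}_{R+\Delta}(s)$ be the advantage of pair $i=(s,a)$. It is affine in $\Delta$ with a known linear part, and $a_i(\Delta)\le W(\Delta)(s)$. Compute an admissible minimizer of each $a_i$, and let $y^0$ be the average of these $m$ incentives. Put $\eta=\epsilon(1-\gamma)/2$.

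**Algorithm 2** Elicitation by groups

1. Offer the base $\Delta^0=0$, find a $\kappa$-anchor $u$, and set $\Theta=2/(1-\gamma)$.
2. While $\Theta\ge\kappa^3\theta_0$:
   - Set $S'=S$.
   - Repeat $\lfloor\log n\rfloor+1$ times, stopping early if $S'$ is empty:
     - Find $\Delta^1$ by Lemma 6(ii) with $\nu=\nu_{S'}$.
     - Offer $\Delta^1$, make it the base, and find a new $\kappa$-anchor $u$.
     - Remove from $S'$ every state with $\overline W(s)\le\Theta/4$.
   - Halve $\Theta$.
3. Find a candidate $(R',\Delta')$ with $R'+\Delta'\in IRL^{\pi_T}_\epsilon$. Let $z$ represent $(R',(1-\eta)\Delta'+\eta y^0)$.
4. Offer $\Delta(u+z/\kappa)$. Return it if $\pi_T$ is observed, and return FAILURE otherwise.

The algorithm also returns FAILURE if a required candidate does not exist.

**THEOREM 2.** *Fix $\gamma\in(0,1)$ and $|A|\ge2$. Let $p=4+\lceil6\log|A|/\log(1/\gamma)\rceil$ and $c=1/(5(p+6)^2)$. There are constants $c'>0$ and $n_0$ such that the following holds for every instance with $n\ge n_0$ states and precision $L\le c'\log^2n/\log\log n$.*

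*Algorithm 2 uses at most $n^{1-c}$ rounds, all with admissible incentives. It returns either an incentive under which it has observed $\pi_T$, or FAILURE. On a solvable instance it returns FAILURE with probability at most $n^{-\log n}$. It solves polynomially many linear programs, each with polynomially many variables and constraints.*

*Proof. Rounds and probability.* There are $O(\log^3n)$ bases. By Lemmas 5 and 6, the total number of rounds is $O(nk^{-2p-12}\log^7n)$. Since $k^{2p+12}=\Omega(n^{1/(4(p+6)^2)})$, this is at most $n^{1-c}$ for large $n$. The count holds on every execution, whether or not the instance is solvable.

Every offer is a convex combination of admissible incentives. Every optimization is a linear program over the candidates or the admissible set, and each round adds at most $m$ constraints. There are fewer than $n$ runs of Algorithm 1, so some exceptional event occurs with probability at most $nJme^{-r}\le n^{-\log n}$. Suppose that none occurs and that the instance is solvable.

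*The regret halves.* We claim that $\|W^0\|\le\Theta$ whenever the condition in line 2 is tested. This holds initially. During one pass through the loop, Lemma 6(ii) shows that the increases in any state's regret total at most
$$(\log n+1)\kappa^{-p}\Theta\le\Theta/4 .$$
So the hypothesis $\|W^0\|\le2\Theta$ remains valid throughout the pass.

At each new base, Lemma 6 and (12) give
$$\frac1{|S'|}\sum_{s\in S'}\overline W(s)\le C\kappa(\theta_0+\kappa^{-3}\Theta)\le\Theta/8 .$$
At least half of $S'$ is therefore removed, and $S'$ is empty by the end of the pass. Each state has regret at most $\Theta/4$ when it is removed, and hence at most $\Theta/2$ at the end. This proves the claim. In line 3 we thus have $\theta\le C\kappa^3\theta_0$.

*The last offer succeeds.* The candidate required in line 3 exists, because $(R,\Delta^*)$ qualifies. For any admissible $y$, replacing $\Delta'$ by $(1-\eta)\Delta'+\eta y$ changes each advantage by at most $2\eta/(1-\gamma)=\epsilon$. The result is therefore a candidate $z_y$ with reward $R'$.

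Put $\Delta_y=\Delta(u+z_y/\kappa)$. This equals a fixed vector plus $\eta y/(\kappa+1)$, and the last offer is $\Delta_{y^0}$. By Lemma 6(i), $a_i(\Delta_y)\le C\kappa^3\theta_0$ for every $i$ and every admissible $y$.

Fix a pair $i$ not used by $\pi_T$, and let $w$ be the difference between the maximum and minimum of $a_i$ over admissible incentives. If $w<\epsilon$, then $a_i$ is negative on the whole admissible set, since $a_i(\Delta^*)\le-\epsilon$. Otherwise, let $y$ maximize $a_i$. Then $a_i(y^0)\le a_i(y)-\epsilon/m$, so
$$a_i(\Delta_{y^0})\le\frac{C\kappa^3\epsilon^2}{n^3}-\frac{\eta\epsilon}{(\kappa+1)m}<0$$
by (1). Every non-target pair has negative advantage, so $\pi_T$ is the unique optimal policy. ∎

## 6. A LOWER BOUND: FOLLOWING A HIDDEN PATH

We now show that some power of $n$ is unavoidable. In the construction, paying a state on a hidden path makes it necessary to pay the next one, and the budget allows only a few states to be tested in each round. The symbols introduced in this section are local to it.

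**THEOREM 3.** *Fix $\gamma\in(0,1)$. For infinitely many $n$ there is a distribution over solvable instances with $n$ states, two actions and $L=O(\log n)$, differing only in $R$, on which every algorithm needs $\Omega(n^{1/4}/\log^{3/4}n)$ rounds to induce $\pi_T$ with probability greater than $1/2$.*

*Proof.* For a large integer $d$, set
$$T=\lfloor(2^d/(32d^3))^{1/4}\rfloor,\qquad \ell=Td,\qquad \Lambda=2\ell+2,\qquad B=(\ell+1)\Lambda .$$
The *nodes* are the strings $v\in\{0,1\}^d$. Each has two outgoing edges, obtained by deleting its first bit and appending a bit. Let $v_0=0^d$.

The states are the nodes, a *choice state* $c_f$ and a *side state* $w_f$ for each edge $f$, one more such pair $c_*,w_*$, and three states *start*, *sink* and *pit*. Thus $n=5\cdot2^d+5$. Let $N$ be the set of nodes and side states. The transitions are as follows.

| State | Target action leads to | Other action leads to |
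|---|---|---|
| *start* | a uniform state of $N$ | *pit* |
| a state of $N$, *sink* or *pit* | *sink* | *pit* |
| $c_f$, where $f=(v,v')$ | $v'$ or *sink*, equally likely | $v$ or $w_f$, equally likely |
| $c_*$ | $v_0$ | $w_*$ |

Generate a path $v_0,\dots,v_\ell$ by appending $\ell$ independent fair bits. Set $R(w_f)=-1$ for edges on the path, and $R(w_f)=-3\Lambda$ for other edges. Set $R(w_*)=2\ell+1$ and $R(pit)=-5\Lambda$, and let all other rewards be zero. Take $\Delta_{max}=\Lambda$, $D_{max}=\gamma B/|N|$ and $\epsilon=\gamma/2$. The agent breaks ties in favor of the target.

Under any admissible incentive, the target action is better by at least $\gamma\Lambda$ outside the choice states. At $c_f$ and $c_*$ its margins are, respectively,
$$\tfrac\gamma2\bigl[\Delta(v')+\Delta(sink)-\Delta(v)-\Delta(w_f)-R(w_f)\bigr],\qquad \gamma\bigl[\Delta(v_0)-\Delta(w_*)-2\ell-1\bigr]. \tag{13}$$
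Paying $\Lambda$ at each node of the path is admissible and makes every margin at least $\epsilon$. So every instance is solvable.

The spending limit forces $\sum_{s\in N}\Delta(s)\le B$ and $\Delta(sink)\le B/(\gamma|N|)\le1$. Say that an offer *opens* node $v$ if its payments to $v$ and to the side states of the edges leaving $v$ total at least 1. An offer opens at most $B$ nodes.

Two facts follow from (13). First, if $v$ is not opened, the agent takes the target action at the choice states of both edges leaving $v$, whatever the path. Second, a successful offer has $\Delta(v_0)\ge2\ell+1$ and $\Delta(v_{j+1})\ge\Delta(v_j)-2$ for all $j<\ell$, so it opens $v_\ell$.

Fix the algorithm's random choices. Consider a simulation in which round $t\le T$ is answered as though the path ended at $v_{td}$. The $t$-th offer then depends only on the first $(t-1)d$ bits. Each $v_j$ with $j\ge td$ is uniform and independent of those bits. The probability that some round $t$ opens some $v_j$ with $j\ge td$ is therefore at most
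$$T(\ell+1)B/2^d\le16T^4d^3/2^d\le1/2 .$$
If this does not happen, the simulation coincides with the real interaction by the first fact. None of the first $T$ offers then succeeds, by the second. ∎

## 7. CONCLUSIONS

For a fixed discount factor and number of actions, an interested party can induce a target policy in polynomially fewer rounds than there are states, while keeping every offer within its budget. This holds at every inverse-polynomial slack. In that regime, the worst-case number of rounds lies between $\widetilde\Omega(n^{1/4})$ and $n^{1-c}$.

The improvement is asymptotic: $c$ is small, $n_0$ is large, and we have not optimized either. It also requires $L=O(\log^2n/\log\log n)$ with a small constant, because each level in Lemma 4 weakens the random part of an offer by a polylogarithmic factor. For higher precision we do not improve on Theorem 1. It remains open whether $n^{1-c}\,\mathrm{poly}(L)$ rounds suffice for all $L$, and what the best exponent is.
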